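# Optimal black-box solution of linear systems with tensor product structure using few factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Kronecker sum systems with a rank-one right-hand side whose $d$ coefficients are accessible only through products and shifted solves, with at most $p$ distinct finite shifts (factorizations) per coefficient. For coefficients of unrestricted size with fields of values in a compact convex set excluding the origin, we prove that no adaptive or randomized algorithm has a better worst-case convergence rate than Galerkin projection on rational Krylov subspaces. In the Hermitian positive definite case, we obtain the optimal rate and shifts in closed form, provided that the effective condition number $\kappa_R$ exceeds a threshold depending only on $p$. As $\kappa_R\to\infty$, this rate amounts to $\frac{2p+1}{8}(16\kappa_R)^{1/(4p+2)}$ operations per coefficient for each factor $e$ gained in the residual. We also determine the order of the deterministic complexity for the discrete Laplacian in an unknown basis, for fixed $d,p$ and a range of small tolerances.

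**Keywords.** Kronecker sum, Sylvester equation, rational Krylov subspaces, lower bounds, Zolotarev problem, dissymmetrization.

**AMS classification.** 65F10, 15A24, 68Q17, 30C85.

## 1 Introduction

We ask how much work is needed to solve a large Sylvester equation $A_1X+XA_2^T=c_1c_2^T$ or, more generally, a linear system

$$\mathcal Ax=c,\qquad \mathcal A=\sum_{\mu=1}^d I\otimes\cdots\otimes A_\mu\otimes\cdots\otimes I,\qquad c=c_d\otimes\cdots\otimes c_1, \tag{1}$$

with $d\ge2$, $A_\mu\in\mathbb C^{n_\mu\times n_\mu}$ and $c\ne0$. Projection methods for (1) build one rational Krylov subspace for each mode $\mu$ [14, 19]. Every new shift requires a factorization, which is typically much more expensive than a solve. For this reason, one often reuses a few shifts many times [6, 18].

Beckermann, Kressner and Tobler [5], building on [3], analysed Galerkin projection on such subspaces. For Hermitian coefficients with spectra in $[\alpha,\beta]\subset(0,\infty)$, their bounds involve the effective condition numbers

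$$\kappa_R=1+\frac{\beta-\alpha}{d\alpha},\qquad \kappa_L=1+\frac{\beta-\alpha}{(d-1)\beta+\alpha}<\frac d{d-1}.$$

The number of steps per digit is $O(\kappa_R^{1/2})$ without a factorization. It is $O((\beta/\alpha)^{1/4})$ with the shift $0$ (see also [13]), and $O(\kappa_R^{1/6})$ with one tuned shift. These are upper bounds for particular methods. They leave open how $p$ factorizations are best used, and whether adaptive shifts, random starting vectors, deflation or a different algorithm could converge faster.

We answer these questions for algorithms that access the coefficients only through products and shifted solves. For every compact convex enclosure of the fields of values that excludes $0$, the method of [5] with suitable shifts has the optimal worst-case rate. In the Hermitian case, once $\kappa_R$ exceeds a threshold depending on $p$, an optimal strategy is a cycle of length $2p+1$: one product, and two solves with each of $p$ explicit shifts. The optimal number of operations per mode for a relative residual $\varepsilon$ is asymptotic to

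$$\frac{2p+1}{8}\,(16\kappa_R)^{1/(4p+2)}\log\frac1\varepsilon, \tag{2}$$

where first $\varepsilon\to0$ and then $\kappa_R\to\infty$.

For a single linear system and products only, the optimality of Krylov information among deterministic algorithms is due to Chou [10] and Nemirovsky [16]. Dereziński, Epperly and Meyer [11] proved randomized lower bounds, using a reduction to block Krylov methods by Chewi et al. [9]. Section 2 adapts the ideas of these works to shifted solves and tensors. Singular value estimates such as [7] depend on the solution alone, and so cannot detect a limit on factorizations.

Such a limit leads to a Zolotarev problem in which both the locations and the multiplicities of the poles are free. Our main observation is that a conformal map turns $p$ factorizations into $2p+1$ radial slits of a disc. The problem can then be solved by Dubinin's dissymmetrization [12].

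Section 2 reduces arbitrary algorithms to rational Krylov subspaces, and Section 3 identifies the optimal rate with the value of an extremal problem. Section 4 treats this problem for intervals. Section 5 gives bounds for finite tolerances and for the discrete Laplacian.

## 2 Reduction to tensor products of rational Krylov subspaces

An *algorithm* receives $c_1,\dots,c_d$ and makes *queries*. A query specifies a mode $\mu$, a vector $v$, and a shift $z\in\mathbb C\cup\{\infty\}$ that is not an eigenvalue of $A_\mu$. The answer is $(A_\mu-zI)^{-1}v$, or $A_\mu v$ if $z=\infty$. There are no queries with $A_\mu^*$.

Queries may depend measurably on all earlier answers and on a random seed. All other computation is exact and free. The output is any vector $\widetilde x$, and $r=c-\mathcal A\widetilde x$ is its residual. The *number of factorizations* in a mode is the number of distinct finite shifts used there. Norms are Euclidean.

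For a list $\mathbf z=(z_1,\dots,z_m)$ of shifts with $z_1=\infty$, set

$$Q(x)=\prod_{z_j\ne\infty}(x-z_j),\qquad \mathcal K_\mu(\mathbf z)=\{R(A_\mu)c_\mu: R\in\mathcal P_{m-1}/Q\},$$

where $\mathcal P_j$ denotes the polynomials of degree at most $j$. A query with shift $z$ maps $\mathcal K_\mu(\mathbf z)$ into $\mathcal K_\mu(\mathbf z,z)\supset\mathcal K_\mu(\mathbf z)$.

Conversely, $m$ queries with the shifts $z_2,\dots,z_m,\infty$ produce $R(A_\mu)c_\mu$ for all $R\in\mathcal P_m/Q$. They therefore give $\mathcal K_\mu(\mathbf z)$ and the action of $A_\mu$ on it. This suffices to compute the Galerkin approximation, and also to attain

$$\rho(\mathbf z^{(1)},\dots,\mathbf z^{(d)})=\min\Big\{\|c-\mathcal Ax\|: x\in\bigotimes_\mu\mathcal K_\mu(\mathbf z^{(\mu)})\Big\}.$$

The next two results compare an arbitrary algorithm with $\rho$. They hold even if the algorithm knows the problem up to unitary changes of basis.

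**Proposition 2.1.** *Let the $A_\mu$ be Hermitian, and consider a deterministic algorithm with a bounded number of queries. There are unitary $U_\mu$ with $U_\mu c_\mu=c_\mu$ such that, on the input $(U_\mu A_\mu U_\mu^*,c_\mu)$,*

$$\|r\|\ge\rho(\mathbf z^{(1)},\dots,\mathbf z^{(d)}).$$

*Here $\mathbf z^{(\mu)}$ consists of $\infty$ and two copies of the shift of each query in mode $\mu$.*

*Proof.* In each mode, start with $U=I$ and $\mathbf z=(\infty)$. We keep all query vectors and answers in $U\mathcal K$, where $\mathcal K=\mathcal K_\mu(\mathbf z)$. Changing $U$ on $\mathcal K^\perp$ then leaves earlier answers unchanged.

Consider a query $(z,v)$. If $\mathcal K_\mu(\mathbf z,z)\ne\mathcal K$, change $U$ on $\mathcal K^\perp$ so that $U^*v\in\mathcal K_\mu(\mathbf z,z)$. The answer lies in $U\mathcal K_\mu(\mathbf z,z,z)$, and we append $z,z$ to the list. Otherwise $\mathcal K$ is invariant under $A_\mu$ and will not grow again. In that case we fix $U$ and answer all further queries in this mode truthfully.

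At the end, let $P_\mu$ be the orthogonal projector onto $\mathcal K_\mu(\mathbf z^{(\mu)})$. The $2^d$ choices $U_\mu(P_\mu\pm(I-P_\mu))$ give the same answers and hence the same output. Indeed, in a mode with invariant $\mathcal K$, the sign does not change the matrix at all. Transformed back to the original basis, these $2^d$ outputs have their mean in $\bigotimes_\mu\mathcal K_\mu(\mathbf z^{(\mu)})$. By convexity, one of the residual norms is at least $\rho$. □

If eigenvalues may be repeated, the doubling disappears and randomization can be allowed.

**Theorem 2.2.** *Let the $A_\mu$ be arbitrary, with $\mathcal A$ invertible. Put $\chi=\|\mathcal A\|\|\mathcal A^{-1}\|$ and $n=\max n_\mu$. Let $0<\delta<1$, $q\in\mathbb N$ and $s\ge16d\chi^2(nq+1)/\delta^3$. Apply an algorithm with at most $q$ queries to*

$$U_\mu(I_s\otimes A_\mu)U_\mu^*,\qquad U_\mu(e_1\otimes c_\mu),$$

*where the $U_\mu$ are independent Haar unitary matrices. Let $\mathbf z^{(\mu)}$ consist of $\infty$ and the shifts of its queries in mode $\mu$. Then, with probability at least $1-\delta$,*

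$$\|r\|\ge(1-\delta)\,\rho(\mathbf z^{(1)},\dots,\mathbf z^{(d)}).$$

*Proof.* We first locate the vectors seen by the algorithm. We then show that neither unseen directions nor additional starting vectors reduce the residual appreciably. The seed may be fixed throughout.

*Step 1.* For each mode, draw $q$ independent standard complex Gaussian vectors in $\mathbb C^s\otimes\mathbb C^{n_\mu}$. View them as $s\times n_\mu$ matrices, and let $S_\mu\subset\mathbb C^s$ be the span of all their columns.

We sample $U_\mu$ during the run. At each stage it has been defined on a subspace $\mathcal W_\mu$, initially the span of $e_1\otimes c_\mu$. Conditionally on the past, the $U_\mu$ are independent and uniform among the unitary extensions. This property is preserved when $U_\mu$ or $U_\mu^*$ is revealed on a vector determined by the past.

Suppose a query vector $v$ has a component $w\ne0$ orthogonal to $U_\mu\mathcal W_\mu$. Then $U_\mu^*w/\|w\|$ is conditionally uniform on the unit sphere of $\mathcal W_\mu^\perp$. We realize it as the normalized projection of the next unused Gaussian vector, and add it to $\mathcal W_\mu$. Now $U_\mu^*v$ is known. Apply $I_s\otimes A_\mu$ or its resolvent to this vector, add the result to $\mathcal W_\mu$, and sample its image under $U_\mu$. After the last query, complete each $U_\mu$ by an independent uniform extension.

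This gives the correct joint distribution of input and output. Since $S_\mu\otimes\mathbb C^{n_\mu}$ is invariant, induction over the queries shows that

$$\mathcal W_\mu\subset e_1\otimes\mathcal K_\mu(\mathbf z^{(\mu)})+S_\mu\otimes\mathbb C^{n_\mu}\subset\mathcal Y_\mu:=(\mathbb Ce_1+S_\mu)\otimes\mathbb C^{n_\mu}. \tag{3}$$

*Step 2.* Let $\widehat{\mathcal A},\widehat c$ be the data of the enlarged system before rotation, and let $x=(\bigotimes U_\mu)^*\widetilde x$. Then $\widehat r=\widehat c-\widehat{\mathcal A}x$ has norm $\|r\|$. Let $P$ and $Y$ be the orthogonal projectors onto $\bigotimes\mathcal W_\mu$ and $\bigotimes\mathcal Y_\mu$, and put $\eta=(nq+1)/s$.

Split $(I-P)x$ according to $\mathcal W_\mu\oplus\mathcal W_\mu^\perp$ in every mode. The pieces are orthogonal, and remain so after applying $Y$. Each piece lies in $\mathcal W_\mu^\perp$ in at least one mode, where the final extension rotates it uniformly. The space $\mathcal Y_\mu\ominus\mathcal W_\mu$ occupies at most the fraction $\eta$ of the dimension of $\mathcal W_\mu^\perp$. Averaging over the final extensions therefore gives

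$$\mathbb E\|Y(I-P)x\|^2\le\eta\|(I-P)x\|^2.$$

Use Markov's inequality and the orthogonal splitting $(I-P)x=Y(I-P)x+(I-Y)x$. With probability at least $1-\delta/2$,

$$\|Y(I-P)x\|\le\frac{\delta}{2\chi}\|(I-Y)x\|.$$

The projector $Y$ commutes with $\widehat{\mathcal A}$ and fixes $\widehat c$, so $\|(I-Y)x\|\le\|\mathcal A^{-1}\|\|r\|$. On this event,

$$\|\widehat c-\widehat{\mathcal A}Px\|=\|Y\widehat r+\widehat{\mathcal A}Y(I-P)x\|\le(1+\delta/2)\|r\|.$$

*Step 3.* Let $a_\mu$ be the projection of $e_1$ onto $S_\mu^\perp$. Projection onto $S_\mu^\perp\otimes\mathbb C^{n_\mu}$ in every mode commutes with $\widehat{\mathcal A}$. By (3), it maps $\mathcal W_\mu$ into $a_\mu\otimes\mathcal K_\mu(\mathbf z^{(\mu)})$. Consequently,

$$\|\widehat c-\widehat{\mathcal A}Px\|\ge\rho\prod_\mu\|a_\mu\|.$$

Since $\mathbb E(1-\|a_\mu\|^2)\le\eta$, the product is at least $1-2d\eta/\delta\ge1-\delta/2$ with probability at least $1-\delta/2$. Combining this with Step 2 proves the claim. □

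We will bound $\rho$ from below by single entries of the residual. Let the $A_\nu$ be diagonal, let $c$ have no zero entries, and let $\mathbf z^{(\mu)}$ have length $m$. Fix one eigenvalue in each mode $\nu\ne\mu$, and call their sum $-y$. For $x$ in the tensor product of the Krylov subspaces, the corresponding fibre of $c-\mathcal Ax$ is that of $c$, multiplied entrywise by

$$R(\lambda)=1-(\lambda-y)R_0(\lambda),\qquad R_0\in\mathcal P_{m-1}/Q. \tag{4}$$

Here $\lambda$ runs through the eigenvalues of $A_\mu$. Thus $R\in\mathcal P_m/Q$, and $R(y)=1$ whenever $y$ is not a shift.

## 3 The optimal rate for a given field of values

Let $E\subset\mathbb C\setminus\{0\}$ be compact and convex, with more than one point. Put $F=-(d-1)E$, which is disjoint from $E$. We consider all problems (1), of any size, whose fields of values satisfy $W(A_\mu)\subset E$.

Allow an algorithm $dk$ queries in total and $p$ factorizations per mode. Let $e_{k,p}$ be the infimum of those $\varepsilon$ for which some such algorithm achieves $\|r\|\le\varepsilon\|c\|$ with probability at least $1/2$ on every problem of this class.

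Let $g(y,z)$ be the Green function of $\overline{\mathbb C}\setminus E$, extended by $0$ for $z\in E$. For a list of shifts, put

$$u(y)=\exp\Big(-\sum_{j=1}^m g(y,z_j)\Big),\qquad\gamma=\max_Fu.$$

Suppose the shifts lie outside $E$ and are used in every mode. By [5, Theorem 3.2] and the monotonicity of Green functions, the Galerkin residual satisfies

$$\|r\|\le C(E,d)\,\frac{\gamma}{1-\gamma}\,\|c\|. \tag{5}$$

For a matching lower bound, we need one finite spectrum that is difficult for all shifts simultaneously.

**Lemma 3.1.** *Let $G\subset\mathbb C$ be compact and convex with diameter at least $2m^{-2}$. Let $P\in\mathcal P_m$, and let $\psi:G\to\mathbb R$ have Lipschitz constant at most $m^2$. Every $(m^{-4}/22)$-net in $G$ contains a point at which $|P|e^{-\psi}$ is at least $1/(2e)$ times its maximum on $G$.*

*Proof.* Let $x_*$ be a maximizer and $G'=\{x\in G:|x-x_*|\le m^{-2}\}$. On $G'$ we have $|P|\le e|P(x_*)|$. Every point of $G'$ lies on a segment in $G'$ of length at least $m^{-2}/2$. Markov's polynomial inequality thus gives $|P'|\le4em^4|P(x_*)|$ on $G'$. At the net point closest to $x_*$, it follows that $|P|\ge|P(x_*)|/2$ and $\psi\le\psi(x_*)+1$. □

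**Theorem 3.2.** *For $E$ as above, $d\ge2$ and $p\ge0$,*

$$\lim_{k\to\infty}e_{k,p}^{1/k}=\Gamma_p:=\inf\ \max_{y\in F}\ \exp\Big(-\sum_{j=0}^pw_j\,g(y,\xi_j)\Big),$$

*where $\xi_0=\infty$ and the infimum is over $\xi_1,\dots,\xi_p\in\overline{\mathbb C}$ and weights $w_j\ge0$ with sum $1$. Galerkin projection with shifts fixed in advance comes arbitrarily close to this rate.*

*Proof.* Given $w_j$ and $\xi_j$, use the shift $\infty$ followed by $\lceil w_j(k-p-2)\rceil$ copies of each $\xi_j\notin E$. This list has length at most $k$, and (5) yields $\limsup e_{k,p}^{1/k}\le\Gamma_p$.

For the converse, let $m=k+1$ be large. Let $\Lambda$ be an $(m^{-4}/(22d))$-net in $E$ with $n=O(m^8)$ points. Take

$$A_\mu=\operatorname{diag}(\Lambda),\qquad c_\mu=n^{-1/2}(1,\dots,1)^T,$$

and apply Theorem 2.2 with $\delta=1/10$. Some mode receives at most $k$ queries. Pad its list with copies of $\infty$ to length $m$, which can only decrease $\rho$. For this list, $\gamma\ge\Gamma_p^m$. It suffices to show that $\rho\ge e^{-o(m)}\gamma$, uniformly in the shifts.

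Let $\omega_y$ be the harmonic measure of $\overline{\mathbb C}\setminus E$ at $y$. We use the standard identity

$$\int\log|x-z|\,d\omega_y(x)=\log|y-z|+g(y,z)-g(y,\infty),\qquad z\in\mathbb C. \tag{6}$$

The function in (6) is jointly continuous, and harmonic in $y\notin E$. After subtracting $\log(1+|z|)$, it is bounded near $F$, uniformly in $z$. Its gradient in $y$ is therefore uniformly bounded on $F$.

Hence $u=|Q|e^{-\psi}$ on $F$, where $\psi$ has Lipschitz constant $O(m)$. By Lemma 3.1, some $y\in-(d-1)\Lambda$ satisfies $u(y)\ge\gamma/(2e)$. In particular, $y$ is not a shift.

Let $R=P/Q$ be the function (4) for this $y$. Applying (6) to its zeros and poles, and using $g\ge0$ and $R(y)=1$, gives

$$\int\log|R|\,d\omega_y\ge\log u(y).$$

Now put $\psi(x)=\sum_{z_j\ne\infty}\log\max\{|x-z_j|,1/m\}$. This function has Lipschitz constant at most $m^2$ and satisfies $\psi\ge\log|Q|$. Moreover,

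$$\int(\psi-\log|Q|)\,d\omega_y\le m\sup_{y'\in F,\ z\in\mathbb C}\int\log^+\frac1{m|x-z|}\,d\omega_{y'}(x)=o(m).$$

The last step follows from Dini's theorem and the continuity in (6), since only $z$ within distance $1$ of $E$ contribute.

Thus $\max_E|P|e^{-\psi}\ge e^{-o(m)}\gamma$, and Lemma 3.1 gives $\max_\Lambda|R|\ge e^{-o(m)}\gamma$. Every entry of $c$ equals $n^{-d/2}=e^{-o(m)}$, which completes the proof. □

## 4 Optimal shifts in the Hermitian positive definite case

From now on, $E=[\alpha,\beta]$ with $0<\alpha<\beta$. As in [5], we substitute

$$f(z)=\sqrt{\frac{z-\beta}{z-\alpha}}.$$

This maps the complement of $E$ onto the right half-plane, $\infty$ to $1$, and $F$ onto $[\sqrt{\kappa_L},\sqrt{\kappa_R}]$. For $f=f(y)$ and $\theta=f(z)$, we have $e^{-g(y,z)}=|(f-\theta)/(f+\overline\theta)|$.

For $y\in F$, this quantity does not increase when $\theta$ is replaced by $|\theta|$, and then by the nearest point of $[1,\sqrt{\kappa_R}]$. Hence

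$$\Gamma_p=\inf\max_{f\in[\sqrt{\kappa_L},\sqrt{\kappa_R}]}|\Psi(f)|,\qquad \Psi(f)=\prod_{j=0}^p\Big(\frac{f-\theta_j}{f+\theta_j}\Big)^{w_j}, \tag{7}$$

where $1=\theta_0\le\theta_1\le\dots\le\theta_p\le\sqrt{\kappa_R}$.

Normalize the conformal modulus by $\operatorname{mod}\{t<|z|<1\}=\log(1/t)$, and let $M(t)=\operatorname{mod}(\mathbb D\setminus[0,t])$ be the Grötzsch function. It is decreasing, and [1, Chapter 5]

$$\log\frac1t<M(t)<\log\frac4t,\qquad M(t)\,M\Big(\frac{1-t}{1+t}\Big)=\frac{\pi^2}2, \tag{8}$$

with $M(t)=\log(4/t)+o(1)$ as $t\to0$. For $\kappa>1$ and $N=2p+1$, define $\varrho_p(\kappa)\in(0,1)$ by

$$M\big(\varrho_p(\kappa)^N\big)=N\,M\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big). \tag{9}$$

The next proposition is an instance of Dubinin's dissymmetrization [12]. We include the argument for completeness.

**Proposition 4.1.** *Let $H$ be a union of at most $N$ segments of length $t<1$ issuing from $0$. Then $\operatorname{mod}(\mathbb D\setminus H)\ge M(t^N)/N$.*

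*Proof.* Adding segments decreases the modulus, so assume that there are exactly $N$. For the equally spaced configuration $H_*$, the map $z\mapsto z^N$ shows that equality holds.

Consider the harmonic function equal to $1$ on $H_*$ and $0$ on the unit circle. By symmetry, it has the form $V(|z|,\tau_*(\arg z))$, where $\tau_*$ is the angular distance to the nearest segment. The graph of $\tau_*$ consists of $N$ tents of height $\pi/N$.

Assign one tent to each of the $N$ arcs between the directions of $H$. On an arc shorter than $2\pi/N$, remove the top of the tent and join the two remaining sides, so that it fits. Each removed top is a round trip between two levels. It can be divided into shorter round trips, and any of these can be inserted into an intact tent. The total deficit of the short arcs equals the total excess of the long ones, so the latter can be filled exactly.

We obtain a continuous, piecewise linear function $\tau$ with slopes $\pm1$. It vanishes in the directions of $H$ and is equimeasurable with $\tau_*$. Thus $V(|z|,\tau(\arg z))$ equals $1$ on $H$, vanishes on the circle, and has the same Dirichlet integral as before. Since the minimal such integral is $2\pi/\operatorname{mod}(\mathbb D\setminus H)$, the claim follows. □

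**Theorem 4.2.** *Let $\kappa>1$, $1=\theta_0\le\dots\le\theta_p\le\sqrt\kappa$, and let $w_j\ge0$ have sum $1$. Then*

$$\max_{f\in[1,\sqrt\kappa]}|\Psi(f)|\ge\varrho_p(\kappa).$$

*Equality holds for*

$$w_0=\frac1N,\qquad w_j=\frac2N,\qquad\theta_j=\frac1{\operatorname{dn}(2jK/N)}\quad(1\le j\le p), \tag{10}$$

*where $\operatorname{dn}$ and the complete elliptic integral $K$ have modulus $\sqrt{1-1/\kappa}$.*

*Proof.* Let $\Omega$ be the right half-plane with $[1,\sqrt\kappa]$ removed. The map $(f-1)/(f+1)$ and (9) give

$$N\operatorname{mod}\Omega=M(\varrho_p(\kappa)^N).$$

Because the weights sum to $1$, $\Psi$ has a single-valued analytic branch in $\Omega$ that is positive for $f>\sqrt\kappa$. It maps the imaginary axis once around the unit circle.

Let $t<1$ be the maximum in the statement, and set $\theta_{p+1}=\sqrt\kappa$. On the two sides of $(\theta_j,\theta_{j+1})$, the argument of $\Psi$ equals $\pm\pi\sum_{i>j}w_i$. This is $0$ for $j=p$, so at most $2p+1$ directions occur. The boundary values of $\Psi$ on the slit therefore lie in a set $H$ as in Proposition 4.1.

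Since $H$ is star-shaped, these boundary values have winding number zero about every point of $\mathbb D\setminus H$. By the argument principle, each such point has exactly one preimage in $\Omega$. Thus $\Psi^{-1}$ maps $\mathbb D\setminus H$ conformally onto a ring in $\Omega$. This ring borders the whole imaginary axis, so it separates the boundary components of $\Omega$. Monotonicity of the modulus gives

$$\frac{M(t^N)}N\le\operatorname{mod}(\mathbb D\setminus H)\le\operatorname{mod}\Omega,$$

that is, $t\ge\varrho_p(\kappa)$.

For equality, we use Zolotarev's classical function of degree $N$ [20]; see also [17]. It has the form $S(f)=\prod_{j=1}^N(f-s_j)/(f+s_j)$ with $s_j\in(1,\sqrt\kappa)$. It attains its maximal modulus on $[1,\sqrt\kappa]$ with alternating signs at the points $1/\operatorname{dn}(jK/N)$, $0\le j\le N$.

The function $(S-S(1))/(1-S(1)S)$ is a Blaschke product of degree $N$ for the half-plane. It has a zero at $1$ and double zeros at the points (10), so it equals $\pm\Psi^N$. By the alternation, $\Psi^N$ traverses $[0,t^N]$ exactly $N$ times on $[1,\sqrt\kappa]$. It is therefore a proper map of degree $N$ from $\Omega$ onto $\mathbb D\setminus[0,t^N]$. Hence $M(t^N)=N\operatorname{mod}\Omega$. □

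Put $L_p(\kappa)=-\log\varrho_p(\kappa)$ and $v=\tanh(NL_p(\kappa)/2)$. By (8) and (9), $M(v)=M(\kappa^{-1/2})/N$, and

$$(16\kappa)^{-1/(2N)}<v<4\kappa^{-1/(2N)},\qquad L_p(\kappa)<\frac{\pi^2}{\log\kappa}. \tag{11}$$

For fixed $p$, the asymptotics of $M$ give

$$L_p(\kappa)\sim\frac8N(16\kappa)^{-1/(2N)}\qquad(\kappa\to\infty). \tag{12}$$

The interval in (7) starts at $\sqrt{\kappa_L}$ rather than $1$. The following estimate lets us close this gap.

**Lemma 4.3.** *Let $m_j\ge0$, $\theta_j>0$, $L>0$ and $0<a<b$. The set of $f\in[a,b]$ with*

$$\prod_j\Big|\frac{f-\theta_j}{f+\theta_j}\Big|^{m_j}\le e^{-L}$$

*has measure at most $\sum_j\nu_j\log\big(e(1+2m_j/L)\big)$ with respect to $df/f$. Here $\nu_j=2$ if $a<\theta_j<b$, and $\nu_j=1$ otherwise.*

*Proof.* Let $h(t)=\log\coth(|t|/2)$. On the set in question,

$$\sum_j\min\{1,\ m_jh(\log(f/\theta_j))/L\}\ge1.$$

On $(0,\infty)$, the function $h$ is its own inverse and satisfies $h(t)\le\log(1+2/t)$. Hence, for $x>0$,

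$$\int_0^\infty\min\{1,xh(t)\}\,dt=\int_0^1h(s/x)\,ds\le1+\log(1+2x).$$

Integrating the first inequality proves the claim. □

**Theorem 4.4.** *Let $E=[\alpha,\beta]\subset(0,\infty)$. For all $d\ge2$ and $p\ge0$,*

$$\varrho_p(\kappa_R/\kappa_L)\le\lim_{k\to\infty}e_{k,p}^{1/k}\le\varrho_p(\kappa_R).$$

*There is a number $\kappa_*(p)$, independent of $d$, such that the limit equals $\varrho_p(\kappa_R)$ whenever $\kappa_R\ge\kappa_*(p)$. Galerkin projection achieves the rate $\varrho_p(\kappa_R)$ by repeating the cycle*

$$\infty,\ \sigma_1,\sigma_1,\ \dots,\ \sigma_p,\sigma_p,\qquad\sigma_j=\alpha-\frac{\beta-\alpha}{\theta_j^2-1}, \tag{13}$$

*with $\theta_j$ given by (10) for $\kappa=\kappa_R$.*

*Proof.* The upper bound and the statement about (13) follow from (5) and Theorem 4.2. For the lower bound, move every $\theta_j<\sqrt{\kappa_L}$ to $\sqrt{\kappa_L}$. This does not increase the maximum in (7). Now rescale $f$ and apply Theorems 3.2 and 4.2.

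To prove equality, consider a configuration whose maximum in (7) is $e^{-L}$ with $L\ge L_p(\kappa_R)$. If $w_0<L$, then Lemma 4.3, $\kappa_L<2$ and (11) give

$$\sqrt{\kappa_R/2}\le3e^N\big(1+2/L_p(\kappa_R)\big)^{2p}\le C_p\,\kappa_R^{p/(2p+1)}.$$

This fails for $\kappa_R\ge\kappa_*(p)$, so $w_0\ge L$. On $[1,\sqrt2]$ we have $(f-1)/(f+1)<e^{-1}$, and hence $|\Psi|\le e^{-L}$ there as well. The maximum over $[1,\sqrt{\kappa_R}]$ is therefore $e^{-L}$, and Theorem 4.2 gives $L\le L_p(\kappa_R)$. □

Together with (12), this proves (2).

**Remark 4.5.** For $p=0$, (9) gives the rate $(\sqrt{\kappa_R}-1)/(\sqrt{\kappa_R}+1)$ of [5, 14]. For $p=1$, the bound of [5, Corollary 4.3] has a decay exponent asymptotic to $2(4\kappa_R)^{-1/6}$ per query. The optimum is asymptotic to $\frac83(16\kappa_R)^{-1/6}$, which is about $5.8\%$ larger. Thus no algorithm improves on the power $1/6$, and the best constant is reached with two solves per product. For large $p$, (11) shows that the number of factorizations must be of order at least $\log\kappa_R$ to obtain a decay exponent of order $1/\log\kappa_R$.

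## 5 Application to finite tolerances and to the discrete Laplacian

We now make the prefactors explicit. For $\theta_1,\dots,\theta_m\ge1$, listed with multiplicity, write

$$B(f)=\prod_{j=1}^m\frac{f-\theta_j}{f+\theta_j}.$$

Suppose all modes use the same list of $m$ shifts. By [5, Proposition 2.3], the squared norm of the Galerkin residual is the sum of the squared norms of $d$ partial residuals. Diagonalizing the projected coefficients of the other modes splits each of them into Galerkin residuals for systems $(A_\mu-yI)x=c_\mu$ with $y\in F$. These systems have condition number at most $\kappa_R$, and Galerkin projection minimizes their energy error. Therefore

$$\|r\|\le\sqrt{d\kappa_R}\,\|c\|\,\frac{\max_\lambda|R(\lambda)|}{\inf_{y\in F}|R(y)|}\qquad(0\ne R\in\mathcal P_m/Q), \tag{14}$$

where $\lambda$ runs through the eigenvalues of the $A_\mu$.

If $\theta_j=f(z_j)$, then $R=(B+1/B)/2$ is even in $f$ and belongs to $\mathcal P_m/Q$. It satisfies $|R|\le1$ on $[\alpha,\beta]$ and $|R(y)|\ge1/(2|B(f(y))|)$ for $y<\alpha$. The next lemma is a converse for arbitrary complex shifts. It also allows $\alpha=0$.

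**Lemma 5.1.** *Let $z_1,\dots,z_m$ be shifts, let $b\ge1$, and let $\theta_j$ be the point of $[1,b]$ nearest to $|f(z_j)|$. Put*

$$t=\sqrt{\frac{\beta-\lambda}{\lambda-\alpha}},\qquad\Phi(\lambda)=2\sum_j\arctan(t/\theta_j).$$

*Suppose that $\Lambda\subset[\alpha,\beta]$ is finite and contains no shift, and that $\Phi(\Lambda)$ is a $\frac12$-net in $[0,m\pi]$. If $y<\alpha$ is not a shift and $f(y)\le b$, then*

$$\max_\Lambda|R|\ge\tfrac12|B(f(y))|\,|R(y)|\qquad(R\in\mathcal P_m/Q).$$

*Proof.* Write $f=f(y)$ and assume $B(f)\ne0$. In the variable $\zeta=f(z)^2$, the interval becomes $[-\infty,0]$. For $x\le0$ and a pole $\zeta_j$,

$$\frac{|f^2-\zeta_j|}{|x-\zeta_j|}\ge\frac{|f^2-|\zeta_j||}{|\zeta_j|-x}\ge\frac{|f^2-\theta_j^2|}{\theta_j^2-x}.$$

The second inequality holds because $\theta_j^2$ lies between $f^2$ and $|\zeta_j|$. Infinite values are covered by limits. Moving the poles to $\theta_j^2$ therefore does not increase $|R(\lambda)/R(y)|$ on $\Lambda$.

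After this change, $R$ is a function $H(s)$ of $s=f(z)$ with poles among the $\pm\theta_j$. The product $HB$ is bounded and analytic in the right half-plane, so $\|H\|_{i\mathbb R}\ge|B(f)H(f)|$. The rational Bernstein inequality of Borwein and Erdélyi [8] states in this case that

$$\Big|\frac{d}{dt}H(it)\Big|\le\|H\|_{i\mathbb R}\sum_j\frac{2\theta_j}{t^2+\theta_j^2}=\|H\|_{i\mathbb R}\,\frac{d\Phi}{dt}.$$

Since $H$ is even, the net condition gives $\max_\Lambda|R|\ge\frac12\|H\|_{i\mathbb R}$. □

**Theorem 5.2.** *Let $E=[\alpha,\beta]\subset(0,\infty)$ with $\kappa_R\ge4$, and put $T=2+\log(4\sqrt{\kappa_R})$. For all $k,p\ge0$ and $d\ge2$,*

$$\frac{\varrho_p(\kappa_R/2)^{k+1}}{120\,d\,(k+1)^2\,T}\le e_{k,p}\le2\sqrt{d\kappa_R}\ \varrho_p(\kappa_R)^{k-2p}.$$

*Proof.* For the upper bound, use $\lfloor k/N\rfloor$ cycles (13) in (14). If $k<N$, return $0$.

For the lower bound, let $m=k+1$ and $b=\sqrt{\kappa_R}$. We form a spectrum $\Lambda$ from $\alpha$ and two further sets. For any shifts,

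$$\frac{d\Phi}{dt}\le m\min\{2,\ 1/t,\ 2b/t^2\},$$

and the right-hand side has integral $mT$ over $(0,\infty)$. Thus a fixed set of $\lceil mT\rceil$ points ensures the net condition of Lemma 5.1.

Next, divide $[\sqrt2,b]$ into at most $mT$ intervals with endpoint ratio at most $e^{1/m}$, and place $4m$ Chebyshev points in each. On each interval, the denominator of $B$ varies by at most a factor $e$. By Bernstein's trigonometric inequality, the numerator reaches half its maximal modulus at one of the points. Some grid point therefore satisfies

$$|B(f)|\ge\frac1{2e}\max_{[\sqrt2,b]}|B|.$$

Every grid point equals $f(-\lambda-(d-2)\alpha)$ for some $\lambda\in[\alpha,\beta]$. Add these $\lambda$ to $\Lambda$, which then has $n\le6m^2T$ elements.

Take $A_\mu=\operatorname{diag}(\Lambda)$. Let all squared entries of $c_\mu$ be $1/(dn)$, with $1-1/d$ added at $\alpha$, so that $\|c\|=1$. An entry of $c$ with at least $d-2$ indices at $\alpha$ is at least $e^{-1/2}/(dn)$.

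Consider a mode with at most $k$ queries, with its list padded to length $m$. Theorem 2.2, (4) and Lemma 5.1 give, with probability at least $9/10$,

$$\|r\|\ge\frac{0.9}{4e^{3/2}dn}\max_{[\sqrt2,b]}|B|\ge\frac{\max_{[\sqrt2,b]}|B|}{120\,dm^2T}. \tag{15}$$

Move the zeros below $\sqrt2$ to $\sqrt2$ and rescale. By Theorem 4.2, the maximum is at least $\varrho_p(\kappa_R/2)^m$. □

**Corollary 5.3.** *In the setting of Theorem 5.2, let $\nu=\min\{2p+1,\log\kappa_R\}$. There is an absolute constant $C$ such that, for $\varepsilon\le(d\kappa_R)^{-C}$, the least $k$ with $e_{k,p}\le\varepsilon$ satisfies*

$$k\asymp\nu\,\kappa_R^{1/(2\nu)}\log\frac1\varepsilon,$$

*with absolute implied constants.*

*Proof.* By Theorem 4.2, $L_p$ is nondecreasing in $p$. Together with (11), this shows that both $1/L_p(\kappa_R)$ and $1/L_p(\kappa_R/2)$ are of order $\nu\kappa_R^{1/(2\nu)}$.

The upper bound follows from Theorem 5.2, using only $O(\log\kappa_R)$ factorizations if $p$ is larger. In particular, $k=O(\sqrt{\kappa_R}\log(1/\varepsilon))$. For sufficiently large $C$, this implies $120d(k+1)^2T\le\varepsilon^{-1/2}$. The lower bound then gives $(k+1)L_p(\kappa_R/2)\ge\frac12\log(1/\varepsilon)$. □

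**Remark 5.4.** Products and solves can also be counted separately. Suppose an algorithm reaches the tolerance $\varepsilon$ on the whole class, using in each mode at most $k_0$ products and $k_j$ solves with its $j$th factorization. Put $k=\sum k_j$ and $L=\log(1/\varepsilon)-\log(120d(k+1)^2T)$. If $\kappa_R\ge4$ and $L>0$, then (15) and Lemma 4.3 give the trade-off

$$\Big(1+\frac{2(k_0+1)}L\Big)\prod_{j=1}^p\Big(1+\frac{2k_j}L\Big)^2\ge e^{-(2p+1)}\sqrt{\kappa_R/2}.$$

The spectra used so far were constructed for the purpose. We finally show that the same power of the condition number occurs for the model problem of [5]. Let $A=\operatorname{tridiag}(-1,2,-1)$ have order $n$ and eigenvalues

$$\lambda_i=4\sin^2\frac{i\pi}{2(n+1)}.$$

The upper bound below uses the classical deflation argument [2]. See [4] for a potential-theoretic treatment of superlinear convergence in rational Krylov methods.

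**Theorem 5.5.** *Fix $d\ge2$ and $p\ge1$. Let $n\ge2$ and $e^{-n}\le\varepsilon\le n^{-7d}$. Let the $c_\mu$ be unit vectors whose coefficients in an orthonormal eigenbasis of $A$ have modulus at least $n^{-3}$. Consider deterministic algorithms with $p$ factorizations per mode that achieve $\|r\|\le\varepsilon$ on $(U_\mu AU_\mu^*,U_\mu c_\mu)$ for all unitary $U_\mu$. The least worst-case number of queries is of order*

$$n^{1/(2p+1)}\Big(\log\frac1\varepsilon\Big)^{2p/(2p+1)},$$

*with constants depending only on $d$ and $p$. For $p=1$, the extended Krylov method attains this order.*

*Proof.* *Upper bound.* For $1\le\ell\le n$, define $f$ using the interval $[\lambda_\ell,4]$, and put $b=f(0)\le(n+1)/\ell$. Use each shift corresponding to $\theta=b^{j/p}$, $0\le j\le p$, exactly $\ell$ times. The first is $\infty$ and the last is $0$. Every $f\in[1,b]$ is within a factor $b^{1/(2p)}$ of one of these values. Hence the resulting $B$ satisfies $|B|\le\exp(-2\ell b^{-1/(2p)})$ on $[1,b]$.

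Add $\ell$ further copies of the shift $0$, and take

$$R(x)=\frac{B(f(x))+1/B(f(x))}2\prod_{i=1}^\ell\Big(1-\frac{\lambda_i}x\Big).$$

The product vanishes at $\lambda_1,\dots,\lambda_\ell$. It has modulus at most $1$ at the other eigenvalues, and at least $1$ on the negative axis. Thus (14) gives

$$\|r\|\le2\sqrt{d+(n+1)^2}\,\exp\Big(-2\ell\Big(\frac\ell{n+1}\Big)^{1/(2p)}\Big),$$

with $r=0$ for $\ell=n$. This proves the upper bound. For $p=1$, the same $R$ is admissible for the extended Krylov list of length $4\ell$.

*Lower bound.* Apply Proposition 2.1, and let $m$ be the length of the list in one mode. Put $L=\frac12\log(1/\varepsilon)$ and $b=n/(7m\sqrt d)$. Since $L\le n/2$, it suffices to prove

$$n\le C_{d,p}\,m\,(1+m/L)^{2p}. \tag{16}$$

This is immediate if $b\le2$, so assume $b>2$.

We use Lemma 5.1 with the interval $[0,4]$. In the variable $\phi=\arctan t$, the eigenvalues form a $\pi/(2(n+1))$-net in $[0,\pi/2]$. If all $\theta_j\in[1,b]$, then $d\Phi/d\phi\le2mb$, and the net condition holds.

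The points $y_i=-\lambda_i-(d-2)\lambda_1$ are available in (4). Their images $f_i=f(y_i)$ satisfy

$$f_1\ge\frac n{2\sqrt d}=\frac72mb,\qquad f_n\le2,\qquad 1<f_i/f_{i+1}\le2.$$

All entries of $c$ in the eigenbasis have modulus at least $n^{-3d}$. Whenever Lemma 5.1 applies at $y_i$, it therefore gives

$$|B(f_i)|\le2n^{3d}\varepsilon\le e^{-L}. \tag{17}$$

The same bound holds trivially when $f_i$ is a zero of $B$.

Suppose that all shifts satisfy $|f(z_j)|<b$. Apply the lemma with $f_1$ in place of its parameter $b$. All $\theta_j$ still lie in $[1,b]$, and

$$|B(f_1)|\ge(1-2b/f_1)^m\ge3/7,$$

which contradicts (17).

Hence, when the lemma is applied with parameter $b$, one finite shift is sent to the endpoint $b$. At most $p-1$ distinct zeros of $B$ lie in $(1,b)$. By Lemma 4.3, the part of $[2,b]$ where $|B|\le e^{-L}$ has logarithmic measure at most $2p\log(e(1+2m/L))$.

The remaining part consists of at most $p+1$ intervals, because $\log|B|$ is concave in $\log f$ between zeros. By (17), none of them contains an $f_i$, so each has logarithmic length at most $\log2$. Consequently,

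$$b/2\le2^{p+1}\big(e(1+2m/L)\big)^{2p},$$

which gives (16). □

Thus the extended Krylov method needs $O(n^{1/3}\log^{2/3}(1/\varepsilon))$ steps in this range, whereas the bound based on the spectral interval gives $O(n^{1/2}\log(1/\varepsilon))$. This is consistent with the unexpectedly fast convergence reported in [5, Experiment 2]. For this problem and fixed $d$, tuning the single shift gains at most a constant factor.

## 6 Conclusions

For Kronecker sum systems with a rank-one right-hand side and fields of values in a compact convex set excluding $0$, rational Krylov projection has the optimal worst-case rate among all algorithms based on products and shifted solves. This holds for every fixed number of factorizations. In the Hermitian positive definite case with $\kappa_R\ge\kappa_*(p)$, the rate is given by (9) and attained by the cycle (13). For smaller $\kappa_R$, it is the value of (7) and lies between the two explicit bounds of Theorem 4.4.

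The lower bounds count queries in exact arithmetic. They do not cover methods that inspect matrix entries or, in the non-Hermitian case, apply adjoints. The randomized bounds use repeated eigenvalues, and we do not know whether Theorem 5.5 extends to randomized algorithms.
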